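# A short proof of global convergence for two linesearch modifications of Particle Swarm Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Campana, Fasano and Peri combined Particle Swarm Optimization with derivative-free linesearches in the Algorithms DF-2a and DF-2b. Their main result is that $\liminf\|\nabla f(x^k)\|=0$ for the first, that $\lim\|\nabla f(x^k)\|=0$ for the second, and that the particles cluster around the iterates. It assumes a $C^1$ objective with a compact level set, bounded and uniformly independent sampling directions, and asymptotic conditions on the swarm coefficients. We give one elementary proof for both algorithms, based on the fact that a single rejected step along the direction produced by the swarm bounds the whole gradient. Two instructions of the printed algorithms, a restart rule and an index, have to be corrected, and we show that the result is false otherwise.

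**Key Words:** Unconstrained Optimization, Particle Swarm Optimization, Derivative-free methods, Global convergence.

**AMS Subject Classification:** 90C56, 90C59.

## 1 Introduction

When an objective function is the output of a simulation, its values are expensive and its derivatives are seldom available. Particle Swarm Optimization (PSO) [5] is then a popular heuristic for the problem

$$\min_{x\in\mathbb R^n} f(x),\qquad f:\mathbb R^n\to\mathbb R. \tag{1}$$

On its own, however, PSO may stall at a point which is not stationary.

Campana, Fasano and Peri [2] remedy this by letting the swarm generate a search direction for a derivative-free method. Their main result [2, Propositions 7.1 and 7.2] is the *global convergence* of the resulting Algorithms DF-2a and DF-2b, that is, convergence to stationarity from an arbitrary starting point. Their proof is a reduction to the general theory of Lucidi and Sciandrone [8].

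The aim of this paper is to prove that result directly, using only the mean value theorem and uniform continuity. We add no hypothesis on the function, the directions or the coefficients. In particular, $\nabla f$ need not be Lipschitz continuous. The two necessary corrections to the printed algorithms are stated in Section 5.

Superscripts count iterations, subscripts label particles and directions, and $\|\cdot\|$ is the Euclidean norm. We write $u^k=O(\xi^k)$ if $\|u^k\|/\xi^k$ is bounded. A *best* (*worst*) point of a finite set is one where $f$ is smallest (largest), with ties broken arbitrarily.

Section 2 recalls the swarm iteration and Section 3 discusses earlier work. Section 4 proves the key inequality. Sections 5 and 6 contain the algorithms and the convergence proof.

## 2 The modified PSO scheme

There are $n$ particles, with positions $z_j^k$ and speeds $v_j^k$. At iteration $k$ we are given directions $d_1^k,\dots,d_n^k$ and the sampling step $\xi^k=\beta_1/(k+1)^{\beta_2}$, where $\beta_1,\beta_2>0$. Let $w_{\min}^k$ and $w_{\max}^k$ be a best and a worst point of

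$$W^k=\{z_j^k,\ z_j^k+\xi^kd_j^k\ :\ j=1,\dots,n\}.$$

The procedure PSO-gen of [2] returns the direction

$$d_{n+1}^k=\frac{w_{\min}^k-w_{\max}^k}{\xi^k}. \tag{2}$$

Let $P$ be the projection onto a compact convex set $B$, and let $p_h^k$ be a best point among $P(z_h^0),\dots,P(z_h^k)$. Once the next iterate $x^{k+1}$ is known, the particles move according to

$$\begin{aligned}
v_j^{k+1}&=a_j^kP(v_j^k)+\sum_{h=1}^n b_{h,j}^k\big[p_h^k-P(z_j^k)\big]+c_j^k\big[x^{k+1}-P(z_j^k)\big],\\
z_j^{k+1}&=P(z_j^k)+v_j^{k+1}.
\end{aligned} \tag{3}$$

This is [2, (27)] with the products of coefficients abbreviated. In the notation used there, $a_j^k=\chi_j^kw_j^k$, $c_j^k=\chi_j^kc_{g,j}^kr_{g,j}^k$, $b_{g,j}^k=0$, and $b_{h,j}^k=\chi_j^kc_{h,j}^kr_{h,j}^k$ for $h\ne g$. If the coefficients are random, our statements apply to each realization which satisfies the hypotheses.

## 3 The framework of earlier analyses

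PSO was combined with pattern search in [10], and with linesearches in [2, 9]. The only proof we know for DF-2a and DF-2b is the one in [2]. It verifies a list of conditions on the directions and then imports three results from [8], quoted as [2, Propositions 5.1–5.3]. The first is the criterion

$$\|\nabla f(x^k)\|\to0\iff\sum_{j=1}^{n+1}\min\{0,\nabla f(x^k)^Td_j^k\}\to0. \tag{4}$$

The other two are convergence theorems, one for each type of algorithm. This route has to account for the outcome of the searches along all $n+1$ directions.

Short analyses exist for related methods. In direct search, the failure of all the steps along a positive spanning set bounds the gradient; see [6], [7] and [4, Proposition 2.1]. For linesearches along the coordinate directions and their opposites, such a bound holds at every iteration [1, Proposition 3.2]. These bounds assume a Lipschitz gradient. They also do not cover the present directions $d_1^k,\dots,d_{n+1}^k$, which need not span $\mathbb R^n$ positively.

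From these works we borrow the principle of reading the gradient from rejected steps, along with the standard fact that sufficient decrease forces the steps to zero (see also [3]). The direction (2), and the idea that the largest gap among the sampled values controls all the others, come from [8]. The cancellation in (9) below is that of [2, (32)–(33)].

The simplification lies in using $d_{n+1}^k$ *alone*. One chain of inequalities then replaces (4), rejected steps along the other $n$ directions are never examined, and the same argument serves both algorithms.

## 4 A preliminary result

Fix $\gamma>0$. We say that a step $t>0$ from $u$ along $d$ is *rejected* if

$$f(u+td)\ge f(u)-\gamma t^2 .$$

The next result concerns a single iteration, so we drop the superscript $k$.

**Proposition 4.1** *Let $f\in C^1(\mathbb R^n)$, let $W$ and $d_{n+1}$ be as in Section 2, and let $\|d_j\|\le M$ for $j=1,\dots,n+1$. Suppose that the step $t$ from $u$ along $d_{n+1}$ is rejected. Let $g\in\mathbb R^n$ satisfy $\|\nabla f-g\|\le\varepsilon$ on a ball containing $W$, $u$ and $u+td_{n+1}$. Then*

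$$\max_{1\le j\le n}|g^Td_j|\le\gamma t+3M\varepsilon. \tag{5}$$

**Proof.** If $y$ and $y+sd$ lie in the ball, with $s>0$ and $\|d\|\le M$, the mean value theorem gives

$$\left|\frac{f(y+sd)-f(y)}{s}-g^Td\right|\le M\varepsilon .$$

We use this three times, noting that $w_{\min}=w_{\max}+\xi d_{n+1}$. For every $j\le n$,

$$\begin{aligned}
|g^Td_j|&\le\frac{|f(z_j+\xi d_j)-f(z_j)|}{\xi}+M\varepsilon\\
&\le\frac{f(w_{\max})-f(w_{\min})}{\xi}+M\varepsilon\\
&\le-g^Td_{n+1}+2M\varepsilon\\
&\le\frac{f(u)-f(u+td_{n+1})}{t}+3M\varepsilon\ \le\ \gamma t+3M\varepsilon. \qquad\square
\end{aligned}$$

## 5 The algorithms

Fix $\theta,\delta\in(0,1)$, $\kappa>0$, positive initial trial steps, and arbitrary $x^0$, $z_j^0$, $v_j^0$. (In [2], $x^0$ is the worst initial particle.) Iteration $k$ of either algorithm computes $d_{n+1}^k$ by (2), finds a point $y^k$ by one of the two searches below, and ends with a common update.

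> **Search of DF-2a.**
>
> 1. If a point $y^k$ with $f(y^k)\le f(x^k)-\gamma\bar\alpha^k$ is supplied by any means, keep it and set $\bar\alpha^{k+1}=\bar\alpha^k$.
> 2. Otherwise, if some $j\le n+1$ and $\alpha^k\ge\bar\alpha^k$ satisfy $f(x^k+\alpha^kd_j^k)\le f(x^k)-\gamma(\alpha^k)^2$, set $y^k=x^k+\alpha^kd_j^k$ and $\bar\alpha^{k+1}=\alpha^k$.
> 3. Otherwise, set $y^k=x^k$ and $\bar\alpha^{k+1}=\theta\bar\alpha^k$.

> **Search of DF-2b.** Set $y_1^k=x^k$. For $j=1,\dots,n+1$:
>
> 1. If $f(y_j^k+\bar\alpha_j^kd_j^k)\le f(y_j^k)-\gamma(\bar\alpha_j^k)^2$, compute $\alpha_j^k>0$ by a linesearch and set $\bar\alpha_j^{k+1}=\alpha_j^k$.
> 2. Otherwise, set $\alpha_j^k=0$ and $\bar\alpha_j^{k+1}=\theta\bar\alpha_j^k$.
> 3. In both cases, set $y_{j+1}^k=y_j^k+\alpha_j^kd_j^k$.
>
> Finally, set $y^k=y_{n+2}^k$.

> **Common update.** Choose any $x^{k+1}$ with $f(x^{k+1})\le f(y^k)$. Either move the particles by (3), or restart them, with arbitrary speeds, at points satisfying
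> $$\|z_j^{k+1}-x^{k+1}\|\le\kappa\,\xi^{k+1}. \tag{6}$$

The update includes the choice made in [2], where $x^{k+1}$ is the better of $y^k$ and the best projected sample point found so far.

Of the linesearch we require only that

$$f(y_{j+1}^k)\le\min\{f(y_j^k),\ f(x^k)-\gamma(\alpha_j^k)^2\}, \tag{7}$$

$$\text{the step }\alpha_j^k/\delta\text{ from }y_j^k\text{ along }d_j^k\text{ is rejected.} \tag{8}$$

For example, one may take the first of $\bar\alpha_j^k,\ \bar\alpha_j^k/\delta,\ \bar\alpha_j^k/\delta^2,\dots$ which satisfies (8). It exists when $f$ is bounded below. Every step returned by the procedure LINESEARCH of [2] also qualifies (Remark 6.2).

Two details are left implicit in [2, Tables 4 and 6]: $k$ increases after every update, and $\bar\alpha^k$ is unchanged in case 1 of DF-2a. Beyond these, we have made two corrections.

- **Restarts satisfy (6).** The tables allow restarted particles anywhere in $\mathbb R^n$. The proof in [2], however, relies on this bound, which is its condition (21), and obtains it by applying (3) at every iteration.
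- **DF-2b keeps its last linesearch.** Table 6 of [2] compares $x^{k+1}$ with $y_{n+1}^k$ instead of $y_{n+2}^k$, which discards the step along $d_{n+1}^k$.

Remark 6.3 shows that the result fails if either correction is omitted.

## 6 How one direction yields global convergence

**Assumption 6.1**

1. *$f\in C^1(\mathbb R^n)$, and $\mathcal L_0=\{x: f(x)\le f(x^0)\}$ is compact.*
2. *The directions $d_1^k,\dots,d_n^k$ are bounded and uniformly linearly independent. The latter means that, for some $\sigma>0$, we have $\max_{j\le n}|g^Td_j^k|\ge\sigma\|g\|$ for all $g\in\mathbb R^n$ and all $k$.*
3. *The coefficients $a_j^k$, $b_{h,j}^k$ and $c_j^k-1$ are $O(\xi^{k+1})$.*

For bounded directions, the inequality in item 2 is equivalent to $|\det(d_1^k,\dots,d_n^k)|$ being bounded away from zero. Item 3 restates conditions (1)–(3) of [2, Assumption 7.1].

**Proposition 6.1** *Let Assumption 6.1 hold, and consider DF-2a and DF-2b as stated in Section 5.*

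*(a) Both algorithms satisfy $\{x^k\}\subset\mathcal L_0$. Moreover,*

$$\liminf_{k\to\infty}\|\nabla f(x^k)\|=0\ \text{ for DF-2a},\qquad \lim_{k\to\infty}\|\nabla f(x^k)\|=0\ \text{ for DF-2b}.$$

*(b) For both algorithms and $j=1,\dots,n$, the distances $\|z_j^k-x^k\|$ and $\|z_j^k+\xi^kd_j^k-x^k\|$ are $O(\xi^k)$, and hence tend to zero.*

**Proof.** By construction $f(x^{k+1})\le f(y^k)\le f(x^k)$. Thus $\{x^k\}\subset\mathcal L_0$, the values $f(x^k)$ converge, and

$$\Delta^k:=\frac{f(x^k)-f(x^{k+1})}{\gamma}\to0,\qquad \eta^k:=\max\{\Delta^k,\sqrt{\Delta^k}\}\to0 .$$

*The particles cluster.* The update (3) can be written as

$$z_j^{k+1}-x^{k+1}=a_j^kP(v_j^k)+\sum_{h=1}^n b_{h,j}^k\big[p_h^k-P(z_j^k)\big]+(c_j^k-1)\big[x^{k+1}-P(z_j^k)\big]. \tag{9}$$

On the right, all the coefficients are $O(\xi^{k+1})$ and all the points lie in the bounded set $B\cup\mathcal L_0$. Together with (6) and the boundedness of $d_1^k,\dots,d_n^k$, this proves (b). By (b) and (2), $d_{n+1}^k$ is bounded too. Let $M$ bound the norms of all the directions.

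*The steps vanish.* Let $s^k=\bar\alpha^k$ in DF-2a and $s^k=\bar\alpha_{n+1}^k$ in DF-2b. In cases 1 and 2 of DF-2a, the decrease tests give $s^{k+1}\le\eta^k$. In DF-2b we have $f(x^{k+1})\le f(y_{j+1}^k)$, so (7) gives $\alpha_j^k\le\eta^k$ for every $j$. Hence, in both algorithms,

$$s^{k+1}\le\max\{\theta s^k,\eta^k\}.$$

By induction, $s^k\le\max\{\theta^{k-m}s^m,\ \sup_{i\ge m}\eta^i\}$ for $k\ge m$. Letting $k\to\infty$ and then $m\to\infty$ shows that $s^k\to0$.

*A short step along $d_{n+1}^k$ is rejected.* We exhibit an infinite set $K$ and, for each $k\in K$, a rejected step $t^k$ from a point $u^k$ along $d_{n+1}^k$.

- In DF-2a, let $K$ be the set of iterations where case 3 occurs. It is infinite, since $0<s^k\to0$ and no other case reduces $s^k$. Take $u^k=x^k$ and $t^k=s^k$.
- In DF-2b, let $K$ contain all the iterations. Take $u^k=y_{n+1}^k$, so that $\|u^k-x^k\|\le nM\eta^k$. Take $t^k=s^k$ if the test for $j=n+1$ fails. Otherwise take $t^k=s^{k+1}/\delta$, which is rejected by (8).

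*Conclusion.* Along $K$ we have $t^k\to0$ and $u^k-x^k\to0$. By (b), the set $W^k$ and the points $u^k$ and $u^k+t^kd_{n+1}^k$ therefore lie in a closed ball centered at $x^k$ whose radius tends to zero. Let $\varepsilon^k$ be the maximum of $\|\nabla f-\nabla f(x^k)\|$ on that ball. Since $\nabla f$ is uniformly continuous on a compact neighborhood of $\mathcal L_0$, we have $\varepsilon^k\to0$. Proposition 4.1 with $g=\nabla f(x^k)$ now gives

$$\sigma\|\nabla f(x^k)\|\le\gamma t^k+3M\varepsilon^k\to0\qquad(k\in K,\ k\to\infty),$$

which proves (a). $\square$

**Remark 6.1** The proof gives somewhat more than is stated in [2]. It uses neither the eigenvalue condition [2, (14)] nor the inclusion $B\supseteq\mathcal L_0$. For DF-2a, item (b) is stated there only with a lower limit. Finally, the proof is unchanged if the searches along $d_1^k,\dots,d_n^k$ are skipped altogether, so these directions are needed only to form $W^k$.

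**Remark 6.2** We check that the LINESEARCH of [2, Table 2] satisfies (7)–(8). Write $y=y_j^k$, $\tau_h=\bar\alpha_j^k/\delta^h$ and $\varphi_h=f(y+\tau_hd_j^k)$. The procedure returns $\tau_\ell$, where $\ell$ is the first index $h\ge0$ such that

$$\varphi_h\le f(x^k)-\gamma\tau_h^2\qquad\text{and}\qquad\varphi_{h+1}\ge\max\{\varphi_h,\ f(y)-\gamma\tau_{h+1}^2\}.$$

Only $\varphi_\ell\le f(y)$ needs an argument. Let $m\le\ell$ be the first index satisfying the second inequality. We have $\varphi_0\le f(y)$, and $\varphi_{h+1}<\max\{\varphi_h,f(y)\}$ for $h<m$, so $\varphi_m\le f(y)$. If $m=\ell$ we are done. If $m<\ell$, the first inequality fails at $m$, and then $\varphi_\ell\le f(x^k)-\gamma\tau_m^2<\varphi_m\le f(y)$.

**Remark 6.3** To see that the corrections in Section 5 are needed, take

$$n=1,\quad f(x)=x^2,\quad B=[-2,2],\quad d_1^k=1,\quad \xi^k=\tfrac1{4(k+1)},\quad \gamma=\tfrac14,\quad\delta=\tfrac12 .$$

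Let $a_1^k=\xi^{k+1}$, $b_{1,1}^k=0$, $c_1^k=1$ and $v_1^0=0$, and let the initial trial steps be $3/2$. For $x^0=\pm1$, all the hypotheses of [2] hold.

*Unrestricted restarts.* Start from $x^0=z_1^0=-1$. Either search can return $y^0=1/2$, which is better than the best sample point $-3/4$. The algorithm of [2] then restarts the particle. Place it at $-1$, and do so again at each later iteration. Then $|x^k|\le1/2$ for $k\ge1$, so $|z_1^k-x^k|\ge1/2$ and clustering fails. Moreover, $d_1^k=d_2^k=1$ are ascent directions at $1/2$. Thus DF-2b remains at this nonstationary point, and so does DF-2a if no point is supplied in case 1.

*The printed index.* Start DF-2b from $x^0=z_1^0=1$, with $y^k=y_{n+1}^k=y_2^k$. The search along $d_1^k$ fails, so $y^k=1$. The best sample point is also $1$, and (3) leaves the particle there. Hence $x^k=1$ for every $k$, although $f'(1)=2$.

## 7 Conclusions

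Under Assumption 6.1, and with the two corrections of Section 5, the convergence of DF-2a and DF-2b follows from the single inequality (5). The swarm coefficients keep the sample close to the iterate, and sufficient decrease produces short rejected steps along the direction from the worst sample point to the best. DF-2a produces such a step infinitely often and DF-2b at every iteration, which accounts for the lower limit in one case and the full limit in the other. Whether skipping the other $n$ searches is also advantageous in practice is a question for numerical tests.
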